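# The Exact Limit of First-Order Methods for $\ell_0$-Penalized Problems with Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best objective value that a first-order method can reach on a random $\ell_0$-penalized problem. The data follow a Bernoulli mixture model with an i.i.d. Gaussian $m\times n$ matrix, Gaussian noise of fixed variance, expected sparsity $k\le n^{1-c_0}$, and $m\sim\delta k\log(n/k)$. The loss is separable, convex and of at most quadratic growth. The $\ell_0$-norm may be combined with any penalty from the generic framework of Elvira, Guyard and Herzet. A first-order method is any algorithm that accesses the matrix only through matrix–vector products. We define a scalar stochastic control problem and prove that no method using $o(m)$ products asymptotically goes below its value. For all but countably many $\delta$, a bounded number of products comes arbitrarily close to this value. We prove a similar result for the estimation error. For least squares, we obtain an explicit formula and exhibit two regimes in which exact solvers do strictly better. One of them is created by a Big-M constraint that leaves the limiting optimal value unchanged.

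## 1 Introduction

Many sparse models in signal processing and machine learning are fitted by solving

$$
p^\star=\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\frac1m\sum_{j=1}^m\ell\big((Ax)_j,y_j\big)+\frac1k\sum_{i=1}^n g(x_i),\tag{1}
$$

where $g=\lambda\|\cdot\|_0+h$, $\lambda>0$, and $k$ is a reference sparsity level. We work under the following hypotheses.

**(H0)** *The loss $\ell(v,y)$ is convex in $v$, continuous on $\{y\ne0\}$, and non-constant in $v$ for some $y\neq0$. It satisfies $0\le\ell(v,y)\le C(1+v^2+y^2)$.*

**(H1)** *The penalty $h$ is closed, convex, even and coercive. It vanishes at $0$ and is finite at some other point.*

Hypothesis (H0) covers least squares, and the logistic and squared hinge losses with labels $\operatorname{sign}(y_j)$. Hypothesis (H1) gathers the assumptions on $h$ made by Elvira, Guyard and Herzet [1], who designed a generic Branch-and-Bound (BnB) solver for such problems.

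Exact solvers compete with much cheaper procedures: greedy pursuits, iterative thresholding, message passing, and proximal methods applied to relaxations. A basic question is how much these procedures lose, and whether a better one could close the gap.

Earlier work gives partial answers. Message passing is optimal for estimation among first-order methods with Lipschitz updates and a fixed number of iterations, in the proportional regime [2, 3]. At sublinear sparsity, information-theoretic limits were obtained in [4, 5], message passing was analyzed in [6], and evidence of computational hardness was given in [7, 8]. For spin glasses and projection pursuit, stochastic control problems describe what incremental algorithms achieve [9, 10], and the spin glass value is optimal among Lipschitz algorithms [11]. Lower bounds against arbitrary adaptive matrix–vector queries are known for eigenvector computation and linear regression [12, 13]. To our knowledge, none of these works identifies the best value reachable in (1).

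**Contributions.** We answer the question for Bernoulli mixtures with i.i.d. Gaussian designs at sublinear sparsity, as specified by (H2)–(H3) below.

First, we identify a number $p_{\rm fo}$ that no method using $o(m)$ products with $A$ and $A^{\mathsf T}$ can asymptotically beat (Theorem 2). Outside a countable set of sampling rates, a bounded number of products approaches it. The lower bound needs no complexity conjecture and no stability assumption. Its range is optimal in order, since $m$ products reveal the whole matrix. Theorem 1 is the analogous result for the estimation error.

Second, for least squares, we express $p_{\rm fo}$ through one scalar function of $(\lambda,h)$. We deduce that $p_{\rm fo}/p^\star$ can be arbitrarily large. We also show that, on pure-noise data, tightening a Big-M constraint can make the optimal value unreachable with $o(m)$ products without changing its limit.

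**Outline.** Section 2 fixes the notation. Section 3 introduces the model and the quantities that govern the limit. Section 4 states the main results, and Section 5 compares first-order methods with exact solvers. The proofs are in the appendices.

## 2 Notations and Conventions

The Euclidean and operator norms are written $\|\cdot\|$, and $\mathbf e_i$ is the $i$-th basis vector. The vector $x_I$ agrees with $x$ on $I$ and vanishes elsewhere. The orthogonal projectors onto a subspace $\mathcal U$ and its complement are $P_{\mathcal U}$ and $P^\perp_{\mathcal U}$. The *empirical law* of $f^1,\dots,f^p\in\mathbb R^m$ is the uniform law on the points $(f^1_j,\dots,f^p_j)$, $j\le m$.

Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. For random quantities, $o(\cdot)$ and $O(\cdot)$ are understood in probability. Constants $C$ do not depend on $n$.

## 3 Some Key Quantities for First-Order Methods

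### 3.1 Model and oracle

**(H2)** *We have $k\to\infty$ and $k\le n^{1-c_0}$ for a fixed $c_0>0$. With $\Lambda=\log(n/k)$, we have $m/(k\Lambda)\to\delta\in(0,\infty)$.*

**(H3)** *We have $A=G/\sqrt k$ and $y=Ax^\dagger+\zeta\xi$. Here $\zeta>0$ is fixed, $G$ and $\xi$ have i.i.d. standard Gaussian entries, and $G,\xi,x^\dagger$ are independent. Independently for each $i$, the entry $x_i^\dagger$ is a copy of a fixed square-integrable variable $w$ with probability $k/n$, and is zero otherwise.*

This is the Bernoulli mixture model of [1, Section 5.3] with uncorrelated columns. The case $w=0$ is allowed. We write $S$ for the support of $x^\dagger$.

A *first-order method with $q$ products* knows $y$ and all the parameters of the model. It adaptively requests $q$ products of the form $Av$ or $A^{\mathsf T}u$, and then returns an output. It may be randomized, and its computations are arbitrary measurable maps.

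Since $k=o(m)$, a budget of $o(m)$ products allows $O(k)$ iterations of orthogonal matching pursuit or proximal gradient. It also allows reading $o(m)$ adaptively chosen columns and solving (1) exactly on them. It does not allow reading all the columns one by one.

### 3.2 Detection level

Define

$$
\theta=\sqrt{2/\delta},\qquad \mathcal E(a)=\mathbb E\big[w^2\,1(|w|\le a)\big],\qquad \psi(a)=\theta\sqrt{\zeta^2+\mathcal E(a)},
$$

$$
\omega=\sup\{a>0: a<\psi(a)\}.\tag{2}
$$

Informally, once the entries larger than $a$ have been found, an entry stands out from the null columns if it exceeds $\psi(a)$.

Since $\psi$ is non-decreasing, $\psi(\omega)\le\omega\le\psi(\omega-)$. Hence $|w|$ has no atom at $\omega$. The map $\delta\mapsto\omega$ is non-increasing, and we call $\delta$ *regular* if it is a continuity point of this map. All but countably many $\delta$ are regular.

### 3.3 Plans

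A *plan* consists of three objects:

1. A square-integrable variable $X$, coupled with $w$, such that $X=0$ on $\{|w|\le\omega\}$.
2. Finitely many blocks, with sizes $s_l>0$ and amplitudes $z_l>0$.
3. Controls $b_l=b_l(Y,V,N_1,\dots,N_{l-1})$ such that $\mathbb E b_l^2\le\theta^2$.

Here $(V,Y)$ is a centered Gaussian pair with $\mathbb EV^2=\mathbb EX^2$, $\mathbb EVY=\mathbb EXw$ and $\mathbb EY^2=\mathbb Ew^2+\zeta^2$. The $N_l$ are i.i.d. standard Gaussian and independent of $(V,Y)$. We set

$$
p_{\rm fo}=\inf_{\text{plans}}\Big\{\mathbb E\,\ell\Big(V+\sum_l z_l\big(\sqrt{s_l}\,N_l+s_lb_l\big),\,Y\Big)+\mathbb E g(X)+\sum_l s_l\,g(z_l)\Big\}.\tag{3}
$$

The variable $X$ describes the coefficients given to the detectable true features. Block $l$ describes $s_lk$ null columns with coefficient $z_l$. By selecting them well, a method pushes the fit in a direction $b_l$ of its choice, but it also receives fresh noise $N_l$.

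## 4 Mathematical Characterization of the First-Order Limit

### 4.1 Characterization of the estimation error

**Theorem 1.** *Assume (H2)–(H3).*

*(a) Any set of at most $k\Lambda$ indices returned by a first-order method with $o(m)$ products contains only $o(k)$ indices such that $0<|x_i^\dagger|\le\omega$. Any vector $\hat x$ returned by such a method satisfies*
$$\|\hat x-x^\dagger\|^2/k\ge\mathcal E(\omega)-o(1).$$

*(b) If $\delta$ is regular, then for every $\varepsilon>0$, some method with a bounded number of products achieves $\|\hat x-x^\dagger\|^2/k\le\mathcal E(\omega)+\varepsilon$ w.h.p.*

The proof is in Appendix B. Part (b) uses successive thresholding, in the spirit of [6, 14]. The new statement is (a).

### 4.2 Characterization of the objective value

Our main result is the following.

**Theorem 2.** *Assume (H0)–(H3) and let $\varepsilon>0$.*

*(a) The output $\hat x$ of any first-order method with $o(m)$ products satisfies $F(\hat x)\ge p_{\rm fo}-\varepsilon$ w.h.p.*

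*(b) If $\delta$ is regular, some method with a bounded number of products satisfies $F(\hat x)\le p_{\rm fo}+\varepsilon$ w.h.p.*

The proof is in Appendix C. Its main step orders the coordinates of $\hat x$ by the time at which the queries first single them out. This turns an arbitrary method into a plan.

By a diagonal argument, (a) is a linear lower bound. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $n$, a method with $c_\varepsilon m$ products reaches $p_{\rm fo}-\varepsilon$ with probability at most $\varepsilon$.

### 4.3 Explicit formula for least squares

For $a>0$ and $R\ge0$, define

$$
\pi(a)=\inf_{0<z<2a}\frac{g(z)}{az-z^2/2},\qquad \Phi(R)=\int_0^R\min\{1,\pi(\theta r)\}\,r\,dr .
$$

**Proposition 3.** *If $\ell(v,y)=\frac12(y-v)^2$ and (H1) holds, then*

$$
p_{\rm fo}=\inf_X\Big\{\mathbb Eg(X)+\Phi\Big(\sqrt{\zeta^2+\mathbb E(X-w)^2}\Big)\Big\},
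$$

*where $X$ ranges over the variables allowed in a plan.*

The proof is in Appendix D.1. The number $\pi(a)$ is the penalty paid per unit decrease of the loss. It is smaller than $1$ exactly when $a$ exceeds the parameter $\tau$ of [1], computed for the penalty $h(z)+z^2/2$. Table 1 gives examples.

| $h(z)$ | $\pi(a)$ |
|---|---|
| Big-M: indicator of $[-M,M]$ | $2\lambda/a^2$ if $a\le M$, and $\lambda/(aM-M^2/2)$ otherwise |
| $\sigma\lvert z\rvert+\frac{\sigma'}2z^2$ | $\big(\lambda+a\sigma+\sqrt{\lambda^2+2\lambda a\sigma+2\lambda\sigma'a^2}\big)/a^2$ |

*Table 1. The function $\pi$ for common penalties.*

We always have $\pi(a)\ge2\lambda/a^2$. With $\nu=\lambda\delta$, this gives

$$
\Phi(R)\ge\frac\nu2\Big(1+\log\frac{R^2}{\nu}\Big)\qquad\text{whenever }R^2\ge\nu.\tag{4}
$$

## 5 Comparison with Exact Solvers

Throughout this section, (H2)–(H3) hold, the loss is least squares, and $h$ is the Big-M constraint.

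### 5.1 Signal recovery: undetected features

Suppose that $|w|=1$. Then $\omega>1$ if $\delta<2(1+\zeta^2)$, and $\omega<1$ if $\delta>2(1+\zeta^2)$. By Theorem 1, the best normalized error reachable with $o(m)$ products therefore drops from $1$ to $0$ at

$$m\sim2(1+\zeta^2)\,k\log(n/k).$$

The objective value shows a corresponding gap. We take $\lambda=\zeta^2/\delta$, which is the maximum *a posteriori* weight of [1, Section 5.3] to leading order in our normalization.

**Corollary 4.** *Let $|w|=1$, $M\ge1$, $\lambda=\zeta^2/\delta$ and $\delta<2(1+\zeta^2)$. Then*

$$
p_{\rm fo}\ge\frac{\zeta^2}2\big(1+\log(1+\zeta^{-2})\big),\qquad p^\star\le\frac{\zeta^2}2\Big(1+\frac2\delta\Big)+o(1).
$$

*Proof.* Since $\omega>1$, every plan has $X=0$. The first bound follows from Proposition 3 and (4). The second follows from $p^\star\le F(x^\dagger)$. ∎

These bounds separate when $\delta>2/\log(1+\zeta^{-2})$, which is the information-theoretic threshold of [4, 5]. For fixed $\delta\le2$, their ratio tends to infinity as $\zeta\to0$.

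### 5.2 Sparse approximation: tight Big-M constraints

A smaller $M$ strengthens the relaxations used by BnB. The next result shows that it can also put good feasible points out of reach of first-order methods.

**Proposition 5.** *Let $w=0$ and $\nu=\lambda\delta<\zeta^2$. Define*

$$
p_0=\frac\nu2\Big(1+\log\frac{\zeta^2}\nu\Big),\qquad M_0=\theta\sqrt{\frac{\zeta^2-\nu}{\log(\zeta^2/\nu)}},\qquad M_1=\theta\zeta .
$$

*For every $M\ge M_0$, and also without the constraint, $p^\star\to p_0$ in probability. However, $p_{\rm fo}=p_0$ if $M\ge M_1$, while $p_{\rm fo}>p_0$ if $M<M_1$.*

The proof is in Appendix D.2. We have $M_0<M_1$, and $M_1/M_0\to\infty$ as $\lambda\to0$.

The two ways of reaching $p_0$ come from sparse regression codes. They are greedy encoding with decaying coefficients [15], and exhaustive encoding with equal coefficients, analyzed in [16] for sufficiently large sections. Proposition 5 shows that, with $o(m)$ products, the large initial coefficients of the greedy encoder cannot be avoided.

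## 6 Conclusion

Under (H0)–(H3) and at regular sampling rates, formula (3) gives the best value reachable with $o(m)$ matrix–vector products. A bounded number of products already approaches it.

These are oracle bounds, and they do not exclude polynomial-time algorithms that read the whole matrix. We determined the limit of $p^\star$ only in the setting of Proposition 5. Correlated designs, as used in the experiments of [1], are not treated here.

## Appendix A. Technical Material

For the lower bounds, we fix the seed of the method and pad its queries so that $k\le q=o(m)$.

### A.1 Representation of the answers

Consider a method run on a standard Gaussian matrix $G$, with its other inputs independent of $G$. Let $\mathcal U_t$ and $\mathcal V_t$ be the spans of the vectors multiplied by $G^{\mathsf T}$ and by $G$ in the first $t$ steps.

After Gram–Schmidt orthogonalization, step $t$ is a pair $u_t\perp\mathcal U_{t-1}$, $v_t\perp\mathcal V_{t-1}$. One of the two is zero, and the other has norm one or zero. The known part of $G$ is
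$$\hat G_t=G-P^\perp_{\mathcal U_t}GP^\perp_{\mathcal V_t}.$$
The next lemma is the usual Gaussian conditioning argument [12, 17].

**Lemma 6.** *Given the inputs and the first $t$ answers, $G-\hat G_t$ has the law of $P^\perp_{\mathcal U_t}G'P^\perp_{\mathcal V_t}$, where $G'$ is an independent copy of $G$. On an enlarged probability space, there are independent standard Gaussian vectors $\chi_t\in\mathbb R^n$ and $\gamma_t\in\mathbb R^m$, independent of the inputs, such that*

$$
\hat G_t=\sum_{s\le t}\big(u_s\chi_s^{\mathsf T}P^\perp_{\mathcal V_s}+P^\perp_{\mathcal U_s}\gamma_sv_s^{\mathsf T}\big).\tag{5}
$$

*The pair $(u_t,v_t)$ is determined by the inputs and $(\chi_s,\gamma_s)_{s<t}$.*

*Proof.* We use induction on $t$. The new information at step $t$ is $(G-\hat G_{t-1})^{\mathsf T}u_t$ or $(G-\hat G_{t-1})v_t$. Given the past, it is a standard Gaussian vector of $\mathcal V_t^\perp$ or $\mathcal U_t^\perp$, independent of $G-\hat G_t$. Complete it to $(\chi_t,\gamma_t)$ with fresh Gaussian variables. ∎

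### A.2 Uniform estimates

Let $\Xi$ have rows $\chi_t^{\mathsf T}$ and let $\Gamma$ have columns $\gamma_t$. For $c\in\mathbb R^q$, put $x^{(t)}(c)=\sum_{s\le t}c_sv_s$.

**Lemma 7.** *Fix $R,\eta>0$. There is a constant $C$ such that the following statements hold with probability at least $1-3^{-q}$.*

*(a) We have $\|\Gamma\|\le\sqrt m+C\sqrt q$ and, for all $c$,*
$$\Big\|\sum_tu_t\langle\chi_t,x^{(t)}(c)\rangle\Big\|+\Big\|\sum_tc_tP_{\mathcal U_t}\gamma_t\Big\|\le C\sqrt q\,\|c\|.$$

*(b) For all $x$, we have $\|\Xi x\|\le\sqrt{2\Lambda}\,\|x\|_1+C\sqrt q\,\|x\|$.*

*(c) For all $t$ and all $\|c\|\le R\sqrt k$, there is a set $D$ of coordinates with two properties. The submatrix of $\Xi$ with rows $s\ge t$ and columns in $D$ has norm at most $C\sqrt q$. Every $x$ vanishing on $D$ satisfies*
$$|\langle x,x^{(t)}(c)\rangle|\le\eta\big(\|x\|_1+\sqrt k\,\|x\|\big).$$

*Proof.* (a) The bound on $\|\Gamma\|$ is standard. The two other norms are at most the suprema, over unit vectors $\alpha\in\mathbb R^q$, of

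$$
\sum_t\alpha_t\Big\langle\chi_t,\sum_{s\le t}c_sv_s\Big\rangle\qquad\text{and}\qquad\sum_tc_t\Big\langle\gamma_t,\sum_{s\le t}\alpha_su_s\Big\rangle .
$$

For fixed unit $\alpha$ and $c$, each sum is a martingale with conditionally Gaussian increments and total conditional variance at most one. It is therefore $1$-subgaussian. Both forms are bilinear in $(\alpha,c)$, so a union bound over $1/4$-nets gives the claim.

(b) Let $N\in\mathbb R^q$ and $N'\in\mathbb R^n$ be standard Gaussian. The Sudakov–Fernique inequality for processes with equal means [18] gives

$$
\mathbb E\sup_{\|\alpha\|=\|x\|=1}\big(\alpha^{\mathsf T}\Xi x-\sqrt{2\Lambda}\|x\|_1\big)\le\mathbb E\|N\|+\mathbb E\big\|(|N'|-\sqrt{2\Lambda})_+\big\|\le\sqrt q+\sqrt{ne^{-\Lambda}}.
$$

We have $ne^{-\Lambda}=k\le q$. The supremum is $1$-Lipschitz in $\Xi$, so Gaussian concentration gives the claim.

(c) Take an $\eta\sqrt k$-net of the ball of radius $R\sqrt k$, of cardinality $e^{O(q)}$. For a net point $\bar c$, let $D=\{i:|x^{(t)}(\bar c)_i|\ge\eta\}$. This set has $O(k)$ elements and is independent of $(\chi_s)_{s\ge t}$. The Gaussian operator norm bound and a union bound over $(t,\bar c)$ give the first property. The second holds for every $c$ within $\eta\sqrt k$ of $\bar c$. ∎

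The proof of (b) also applies to $G$, with $q=m$. For every fixed $K$, it gives w.h.p.

$$
\|Ax\|\le C\sqrt{m/k}\,\|x\|\qquad\text{whenever }\|x\|_0\le Kk.\tag{6}
$$

**Lemma 8.** *Let $\Gamma$ be a standard Gaussian matrix with $m$ rows and $o(m)$ columns. Let $\mathcal H\subset\mathbb R^m$ be an independent subspace of dimension $o(m)$. Fix $R,\varepsilon>0$, an integer $p\ge0$, and a bounded Lipschitz function $\varphi$ on $\mathbb R^{p+1}$. With probability $1-e^{-\Omega(m)}$,*

$$
\Big|\frac1m\sum_j\Big(\varphi\big(f^1_j,\dots,f^p_j,(\Gamma c)_j\big)-\mathbb E_N\,\varphi\big(f^1_j,\dots,f^p_j,\|c\|N\big)\Big)\Big|\le\varepsilon
$$

*for all $\|c\|\le R$ and all $f^1,\dots,f^p\in\mathcal H$ of norm at most $R\sqrt m$. Here $N$ is standard Gaussian.*

*Proof.* For fixed $(f,c)$, apply Hoeffding's inequality. On the event $\|\Gamma\|\le2\sqrt m$, the expression is Lipschitz in $(f/\sqrt m,c)$ with a constant independent of $n$. A net of cardinality $e^{o(m)}$ therefore suffices. ∎

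## Appendix B. Proof of Theorem 1

### B.1 Lower bound

Fix $a<\omega$ with $a<\psi(a)$, and call $i$ *hidden* if $0<|x_i^\dagger|\le a$. Such values of $a$ approach $\omega$, and $|w|$ has no atom at $\omega$. It thus suffices to show that the returned set contains $o(k)$ hidden indices.

Choose $\varepsilon>0$ and then $\eta>0$ so small that, with $B=\zeta^2/(\zeta^2+\mathcal E(a)-2\varepsilon)>0$ and some $r<1$,

$$
\delta a^2(B+2\eta)<2r\zeta^2,\qquad \mathbb E\big[(|w|-(1+a)\eta)_+^2\,1(|w|\le a)\big]>\mathcal E(a)-\varepsilon.\tag{7}
$$

**Step 1: what the queries capture of the noise.** Let $\rho_t=\|P^\perp_{\mathcal V_t}x^\dagger\|^2/k$. We claim that, uniformly in $t$,

$$
\frac1m\|P_{\mathcal U_t}\xi\|^2\le\frac{\zeta^2}{\zeta^2+\rho_t}+o(1).\tag{8}
$$

Condition on $x^\dagger$. View the method as running on the Gaussian matrix $[G\ \ \xi]$, after an initial query $\tilde x=(x^\dagger/\sqrt k,\zeta)$ whose answer is $y$. Its spans are $\mathcal U_t$ and $\tilde{\mathcal V}_t=(\mathcal V_t\times\{0\})+\mathbb R\tilde x$.

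Let $\mathbf e=\mathbf e_{n+1}$, and use the notation of Lemma 6 for this run. By (5), $P_{\mathcal U_t}\xi$ is the projection onto $\mathcal U_t$ of

$$
\sum_{s\le t}u_s\langle\chi_s,P^\perp_{\tilde{\mathcal V}_s}\mathbf e\rangle+\sum_{s\le t}\langle v_s,\mathbf e\rangle\gamma_s-\sum_{s\le t}\langle v_s,\mathbf e\rangle P_{\mathcal U_s}\gamma_s .
$$

The squared norm of the first sum increases with $t$ and has expectation at most $q+1$. By Lemma 7(a), the third sum is $o(\sqrt m)$, and the second has norm at most $(1+o(1))\sqrt m\,\|P_{\tilde{\mathcal V}_t}\mathbf e\|$. Finally, $\|P_{\tilde{\mathcal V}_t}\mathbf e\|^2=\zeta^2/(\zeta^2+\rho_t)$. This proves (8).

**Step 2: one hidden column.** Fix $i$. Let $x'$ be $x^\dagger$ with its $i$-th entry set to zero, and put

$$\xi'=(y-Ax')/\zeta,\qquad \mathcal V'_t=\mathcal V_t+\mathbb Rx'.$$

Say that $i$ is *exposed at step $t\le q$* if $|(P_{\mathcal V_t}x')_i|\ge\eta$ or $\|P_{\mathcal V'_t}\mathbf e_i\|^2\ge\eta$. Say that it is exposed at step $q+1$ if it belongs to the returned set. It is not exposed at step $0$.

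Let $t_*$ be its first step of exposure. Let $\mathcal B_i$ be the event that $t_*$ exists and

$$\|P_{\mathcal U_{t_*-1}}\xi'\|^2\le Bm,\qquad\|\xi'\|^2\le2m.$$

Write $\mathbb P_{i,z}$ for the law of $(x',G,\xi')$ given $x_i^\dagger=z$.

We first count the exposed null indices, for which $x'=x^\dagger$. The vectors $P_{\mathcal V_t}x^\dagger$ are partial sums of orthogonal increments. Each interval $[1,t]$ is a union of $O(\log q)$ dyadic intervals, so Cauchy–Schwarz gives the Rademacher–Menshov bound

$$\sum_i\max_t\,(P_{\mathcal V_t}x^\dagger)_i^2\le C(\log q)^2\|x^\dagger\|^2 .$$

The projector onto $\mathcal V_q+\mathbb Rx^\dagger$ has trace at most $q+1$. The expected number of exposed null indices is therefore $O(k\log^2q+q+k\Lambda)$, which is $ke^{o(\Lambda)}$ by (H2). Hence

$$
\frac1n\sum_i\mathbb P_{i,0}(\mathcal B_i)\le e^{-\Lambda+o(\Lambda)}.\tag{9}
$$

Now let $|z|\le a$ and $\beta=z/(\zeta\sqrt k)$. Under $\mathbb P_{i,z}$ we have $\xi'=\xi+\beta G\mathbf e_i$, so

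$$
\frac{d\mathbb P_{i,z}}{d\mathbb P_{i,0}}=L_\beta\,\exp\Big(\frac{\beta^2}2\big(\|\xi'\|^2-\|G\mathbf e_i\|^2\big)\Big),\qquad L_\beta=\exp\Big(\beta\langle G\mathbf e_i,\xi'\rangle-\frac{\beta^2}2\|\xi'\|^2\Big).
$$

Since $\beta^2m=O(\Lambda)$, the second factor is $e^{o(\Lambda)}$ w.h.p. under $\mathbb P_{i,z}$, uniformly in $i$ and $z$. Thus

$$
\mathbb P_{i,z}(\mathcal B_i)\le o(1)+e^{o(\Lambda)}\,\mathbb E_{i,0}[L_\beta1_{\mathcal B_i}].\tag{10}
$$

Let $\mathcal F_t$ be generated by $x'$, $\xi'$, $Gx'$ and the first $t$ answers. Under $\mathbb P_{i,0}$, Lemma 6 applies with $x'$ as an initial query. It gives $\mathbb E_{i,0}[L_\beta\mid\mathcal F_t]=e^{Z_t-\sigma_t^2/2}$, where

$$
Z_t=\beta\langle\hat G_t\mathbf e_i,\xi'\rangle,\qquad\sigma_t^2=\beta^2\Big(\|P_{\mathcal U_t}\xi'\|^2+\|P_{\mathcal V'_t}\mathbf e_i\|^2\,\|P^\perp_{\mathcal U_t}\xi'\|^2\Big).
$$

Fix $1<p<1/r$. Replacing $\beta$ by $p\beta$ shows that $e^{pZ_t-p^2\sigma_t^2/2}$ is also a martingale of mean one.

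Each query is chosen before its answer is seen. So $t_*-1$ is a stopping time, and $\mathcal B_i$ is determined at that time. On $\mathcal B_i$, (7) gives $\sigma^2_{t_*-1}\le2r\Lambda$ for large $n$. Optional stopping and Hölder's inequality yield

$$
\mathbb E_{i,0}[L_\beta1_{\mathcal B_i}]\le e^{(p-1)r\Lambda}\,\mathbb P_{i,0}(\mathcal B_i)^{1-1/p}.
$$

By (9) and concavity, the average over $i$ of the right-hand side is at most $\exp\big(-(p-1)(1/p-r)\Lambda+o(\Lambda)\big)$. Together with (10), this shows that the expected number of hidden indices satisfying $\mathcal B_i$ is $o(k)$.

**Step 3: induction on $t$.** The following facts hold w.h.p.:

- Inequality (8) holds for all $t$.
- Only $o(k)$ hidden indices satisfy $\mathcal B_i$.
- We have $\|\xi\|^2=(1+o(1))m$, and $\|\xi'-\xi\|=o(\sqrt m)$ uniformly over hidden $i$, by (6).
- The entries of $x^\dagger$ obey the law of large numbers. In particular, $\rho_0\ge\mathcal E(a)-\varepsilon$.

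Suppose that $\rho_{t-1}\ge\mathcal E(a)-\varepsilon$. By (8), every hidden index exposed at a step at most $t$ satisfies $\mathcal B_i$. Every other hidden index satisfies $|(P_{\mathcal V_t}x^\dagger)_i|\le(1+a)\eta$. Summing $(P^\perp_{\mathcal V_t}x^\dagger)_i^2$ over these other indices and using (7) gives $\rho_t\ge\mathcal E(a)-\varepsilon$.

The exceptional set of $o(k)$ indices is the same for all $t$, so the induction reaches $t=q$. Every hidden index in the returned set then satisfies $\mathcal B_i$. This proves the first claim.

For the second claim, we may assume $\|\hat x\|^2\le Ck$, since the error is otherwise large. Apply the first claim to the $\lfloor k\Lambda\rfloor$ largest entries of $\hat x$. All other entries are $O(\Lambda^{-1/2})$. The indices with $0<|x_i^\dagger|\le\omega$ therefore contribute at least $k\mathcal E(\omega)-o(k)$ to the squared error. ∎

### B.2 Upper bound

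Let $\delta$ be regular. Then $\psi(a)<a$ for all $a>\omega$. Indeed, $\psi(a)\ge a$ would force the detection level to be at least $a$ for every smaller $\delta$, contradicting continuity.

Consider finite sequences with $a_0=\infty$ and $a_{t+1}>\psi(a_t)$ that avoid the atoms of $|w|$. By right-continuity of $\psi$, the infimum $\bar a$ of the reachable values satisfies $\bar a\le\psi(\bar a)$. Hence $\bar a\le\omega$. Since $\psi(\omega)=\omega$, such sequences end arbitrarily close to $\omega$, from above.

Let $H_a$ set to zero the entries of modulus at most $a$. Starting from $x^0=0$, iterate

$$x^{t+1}=H_{a_{t+1}}\Big(x^t+\frac kmA^{\mathsf T}(y-Ax^t)\Big).$$

We show by induction that

$$\|x^t\|_0=O(k),\qquad\|x^t-H_{a_t}(x^\dagger)\|=o(\sqrt k).\tag{11}$$

First replace $x^t$ by $H_{a_t}(x^\dagger)$ in the argument of the threshold. On $S$, this argument is within $o(\sqrt k)$ of $x^\dagger$, because $|S|=o(m)$. Off $S$, its entries are conditionally i.i.d. centered Gaussian, with variance $(\psi(a_t)^2+o(1))/(2\Lambda)$. For $\psi(a_t)<a'<a_{t+1}$, those exceeding $a'$ in modulus have total squared norm $o(k)$.

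By (6) and (11), restoring $x^t$ adds a perturbation whose norm is $o(\sqrt k)$ on every set of $O(k)$ coordinates. In particular, only $o(k)$ of its entries exceed any fixed positive level. Since $a_{t+1}$ is not an atom, (11) follows at step $t+1$. The normalized error of $x^t$ thus tends to $\mathcal E(a_t)$, and $\mathcal E$ is right-continuous. ∎

Statement (11) also holds if the iteration ignores a fixed set of $o(n)$ columns. Such a set carries $o(k)$ entries of $x^\dagger$, of total squared norm $o(k)$.

## Appendix C. Proof of Theorem 2

Convexity and the growth bound in (H0) imply

$$
|\ell(v,y)-\ell(v',y)|\le C(1+|v|+|v'|+|y|)\,|v-v'|.\tag{12}
$$

### C.1 Lower bound

Condition on $(x^\dagger,A_S,y)$. The method is then a first-order method on the columns outside $S$, which form an independent Gaussian matrix. We apply Appendix A to that matrix.

Put $x=\hat x_{S^c}$. After one more query, we may assume $x\in\mathcal V_q$. Write $c_t=\langle x,v_t\rangle$ and $x^{(t)}=x^{(t)}(c)=P_{\mathcal V_t}x$.

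We use countably many estimates in probability: Lemmas 7 and 8, Theorem 1(a), and the law of large numbers for $x^\dagger$. Every subsequence has a further subsequence along which they all hold almost surely. It therefore suffices to fix such an outcome and show that every finite limit point $F_\infty$ of $F(\hat x)$ is at least $p_{\rm fo}$. We pass to further subsequences freely.

By (H1), $g\ge\tau|\cdot|$ for some $\tau>0$. Hence $\|\hat x\|_0=O(k)$, and $\|\hat x\|_1\le Rk$ for some $R$. Until Step 4, we also assume $\|\hat x\|\le R\sqrt k$.

**Step 1: ordering the coordinates.** Fix a rational $\eta>0$ and let $J=\lceil R^2/\eta\rceil$. For $1\le l\le J$, let $t_l$ be the first $t$ such that $\|x^{(t)}\|^2>l\eta k$, or $q+1$ if there is none. Put $t_0=1$, and note that $t_J=q+1$.

If $t_l\le q$, let $D_l$ be the set given by Lemma 7(c) for $(t_l,c)$, with accuracy $\eta/(4R)$. Otherwise, let $D_l$ contain all coordinates. The sets $I_l=D_l\setminus\bigcup_{l'<l}D_{l'}$ form a partition.

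When $t_l\le q$,

$$
\|x^{(t_l)}\|^2=\langle x,x^{(t_l)}\rangle\le\tfrac12\|x_{D_l}\|^2+\tfrac12\|x^{(t_l)}\|^2+\tfrac12\eta k,
$$

so $\|x_{D_l}\|^2\ge(l-1)\eta k$. If $l\ge2$ and $I_l$ is non-empty, then $t_{l-1}\le q$. Therefore

$$
I_l\ne\emptyset\quad\Longrightarrow\quad\|x_{I_1\cup\dots\cup I_{l-1}}\|^2\ge(l-2)\eta k.\tag{13}
$$

Define noise and drift vectors

$$
n_l=\frac1{\sqrt k}\sum_{t_{l-1}\le t<t_l}c_t\gamma_t,\qquad d_l=\frac1{\sqrt k}\sum_{t<t_l}u_t\langle\chi_t,x_{I_l}\rangle .
$$

Since $x\in\mathcal V_q$, equation (5) gives

$$\sqrt k\,Ax=\sum_tu_t\langle\chi_t,x-x^{(t)}\rangle+\sum_tc_t(\gamma_t-P_{\mathcal U_t}\gamma_t).$$

Lemma 7(a) bounds the terms containing $x^{(t)}$ or $P_{\mathcal U_t}$. Lemma 7(c) bounds $\sum_{t\ge t_l}u_t\langle\chi_t,x_{I_l}\rangle$, and Lemma 7(b) bounds $d_l$. We obtain

$$
\Big\|Ax-\sum_l(n_l+d_l)\Big\|=o(\sqrt m),\qquad\frac{\|d_l\|}{\sqrt m}\le\theta\,\frac{\|x_{I_l}\|_1}k+o(1).\tag{14}
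$$

**Step 2: passing to the limit.** Let $\alpha_l=\lim\|x_{I_l}\|_1/k$ and $r_l=\lim\|x^{(t_l-1)}\|^2/k$. Then $r_l\le l\eta$ and $r_J=\lim\|x\|^2/k$.

The empirical law of $(y,A\hat x_S,n_1,d_1,\dots,n_J,d_J)$ is tight. Let $(Y,V',Z_1,\Delta_1,\dots,Z_J,\Delta_J)$ have its limit law. By (14), $\mathbb E\Delta_l^2\le\theta^2\alpha_l^2$.

Lemma 8, applied to $[G_S\ \ \xi]$ with $p=0$, shows that every linear combination of $Y$ and $V'$ is centered Gaussian. It also gives

$$\mathbb EY^2=\mathbb Ew^2+\zeta^2,\qquad\mathbb EV'Y=\lim\frac{\langle\hat x,x^\dagger\rangle}k,\qquad\mathbb EV'^2=\lim\frac{\|\hat x_S\|^2}k .$$

Let $\mathcal H_t$ be spanned by $y$, the columns of $A_S$, and the vectors $u_s,\gamma_s$ with $s<t$. It has dimension $o(m)$ and is independent of $(\gamma_s)_{s\ge t}$. Apply Lemma 8 with a union bound over $t$, and take $t=t_{l-1}$. This shows that $Z_l$ has law $\mathcal N(0,r_l-r_{l-1})$ and is independent of $(Y,V',(Z_{l'},\Delta_{l'})_{l'<l})$.

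Since $\ell\ge0$ is continuous off $\{y=0\}$, (14) and the portmanteau theorem give

$$
\liminf\frac1m\sum_j\ell\big((A\hat x)_j,y_j\big)\ge\mathbb E\,\ell\Big(V'+\sum_l(Z_l+\Delta_l),\,Y\Big).\tag{15}
$$

Replace each $\Delta_l$ by its conditional expectation given $(Y,V',Z_1,\dots,Z_J)$. By Jensen's inequality, (15) and the bound on $\mathbb E\Delta_l^2$ remain true. By the independence above, $\Delta_l$ is now a function of $(Y,V',Z_1,\dots,Z_l)$.

Next, put mass $1/k$ on each pair $(x_i^\dagger,\hat x_i)$, $i\in S$, and take a weak limit. Completed by $X=0$ on $\{w=0\}$, this limit defines a coupling $(w,X)$. Theorem 1(a), applied to the $\lfloor k\Lambda\rfloor$ largest entries of $\hat x$, gives $X=0$ on $\{|w|\le\omega\}$. Lower semicontinuity gives

$$\mathbb Eg(X)\le\liminf\frac1k\sum_{i\in S}g(\hat x_i),\qquad\mathbb EX^2\le\mathbb EV'^2.$$

The products $x_i^\dagger\hat x_i$ are uniformly integrable by Cauchy–Schwarz, so $\mathbb EXw=\mathbb EV'Y$. We may therefore realize $V'=V+V''$, where $(V,Y)$ is the pair attached to $X$ in Section 3.3 and $V''$ is an independent centered Gaussian variable.

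**Step 3: building a plan.** Write $Z_l=W_{r_l}-W_{r_{l-1}}$, where $W$ is a Brownian motion independent of $(Y,V,V'')$. Fix a large $n$.

Create one block for each nonzero entry $x_i$, with size $1/k$ and amplitude $|x_i|$. List the blocks of $I_1$ first, then those of $I_2$, and so on. Their total penalty is exactly $k^{-1}\sum_ig(x_i)$.

Take the block noises to be consecutive increments of $W$, over intervals of length $x_i^2/k$, starting at time $2\eta$. Give each block of $I_l$ the control $\Delta_l/\alpha_l$, or $0$ if $\alpha_l=0$. Its second moment is at most $\theta^2$.

By (13), the blocks of $I_l$ start no earlier than time $l\eta\ge r_l$. So each control depends only on $(Y,V')$ and on $W$ up to the start of its block.

Starting from $V'$, these blocks end at

$$V'+W_{2\eta+\|x\|^2/k}-W_{2\eta}+\sum_{l:\,\alpha_l>0}\frac{\|x_{I_l}\|_1}{k\alpha_l}\,\Delta_l .$$

In $L^2$, this is within $2\sqrt\eta+o(1)$ of $V'+W_{r_J}+\sum_l\Delta_l$, which is the first argument of $\ell$ on the right of (15).

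Finally, condition on $(Y,V)$ and all the block noises. This removes $V''$ and makes each control a function of $(Y,V)$ and the earlier block noises. It increases neither the expected loss nor the second moments of the controls. The result is a plan.

By (12) and (15), $p_{\rm fo}\le F_\infty+C\sqrt\eta$. The constant does not depend on $\eta$, because $\sum_l\alpha_l\le R$ and $r_J\le R^2$. Letting $\eta\to0$ gives the claim.

**Step 4: outputs of large norm.** Suppose that $R_n=\|\hat x\|/\sqrt k\to\infty$. Apply Step 1 and the identification of the limit law in Step 2 to $\hat x/R_n$. Its $\ell_1$-norm is $o(k)$, so all drifts vanish.

The empirical law of $(y,A\hat x/R_n)$ then tends to a Gaussian pair $(Y,Z)$ with $\mathbb EZ^2=1$ and $(\mathbb EZY)^2\le\mathbb Ew^2<\mathbb EY^2$. This pair has full support.

By (H0), there is an interval of values of $y$ on which $\ell(v,y)\to\infty$ uniformly, as $v\to+\infty$ or as $v\to-\infty$. Hence $F(\hat x)\to\infty$, contradicting $F_\infty<\infty$. ∎

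**Remark.** Suppose that $\mathbb P(0<|w|\le\omega)=0$, as in Proposition 5. Then Theorem 1 is not needed, and Lemmas 7 and 8 hold simultaneously for $2^{q+1}$ methods. The lower bound thus applies to the best point found anywhere in a binary BnB tree of depth $q=o(m)$. This requires that each node use only the computations of its ancestors, and that each branch use at most $q$ products.

### C.2 Upper bound

Take a plan whose cost is close to $p_{\rm fo}$. By (12) and density in $L^2$, we may assume that its controls are bounded Lipschitz functions with $\mathbb Eb_l^2<\theta^2$. The expected loss and these moments are then continuous in $(\mathbb EX^2,\mathbb EXw)$.

We simplify $X$ in three steps, at an arbitrarily small increase in cost:

1. Set it to zero where $|X|$ or $g(X)$ is large.
2. Set it to zero on $\{|w|\le a\}$, for a non-atom $a>\omega$ close to $\omega$.
3. Average its conditional law over the cells of a fine partition of the $w$-axis into finitely many intervals. One cell is $[-a,a]$, and no endpoint is an atom.

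For block $l$, reserve $\lfloor s_lk\rfloor$ sections, each with $\lceil(n/k)^{\mathbb Eb_l^2/\theta^2}\rceil$ columns. All sections are disjoint, and together they contain $o(n)$ columns.

**True features.** Run the iteration of Appendix B.2 on the unreserved columns, along a sequence ending at $a_t\le a$. For each $i$, draw $\tilde x_i$ from the law of $X$ attached to the cell of $x_i^t$.

By (11), this is the cell of $x_i^\dagger$ for all but $o(k)$ indices. So $\tilde x$ differs in $o(k)$ bounded entries from a vector drawn in the same way from $x^\dagger$, which is independent of $(G,\xi)$. By (6), the empirical law of $(y,A\tilde x)$ tends to that of $(Y,V)$, with convergence of second moments. The penalty tends to $\mathbb Eg(X)$.

**Null features.** For each block $l$ in turn:

1. Compute $\mathbf b=b_l(y,A\tilde x,\mathbf n_1,\dots,\mathbf n_{l-1})$ entrywise, and request $A^{\mathsf T}\mathbf b$.
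2. In each section of the block, select the column with the largest inner product with $\mathbf b$, and give it coefficient $z_l$.
3. Request the sum $\mathbf f$ of the selected columns, and set $\mathbf n_l=(\mathbf f-s_l\mathbf b)/\sqrt{s_l}$.

Only $o(k)$ sections meet $S$, and by (6) they contribute $o(\sqrt m)$ to $\mathbf f$. The other sections are independent of everything used so far. Orthogonally to $\mathbf b$, their contribution is Gaussian with variance $s_l+o(1)$ in each direction.

The maximum of $T$ independent standard Gaussian variables has mean $\sqrt{2\log T}+O(1)$ and variance at most one. The contribution along $\mathbf b/\|\mathbf b\|$ is therefore

$$s_l\sqrt{2k\Lambda\,\mathbb Eb_l^2/\theta^2}+o(\sqrt m)=s_l\|\mathbf b\|+o(\sqrt m).$$

So $\mathbf n_l$ is within $o(\sqrt m)$ of a fresh standard Gaussian vector. This also holds when $\mathbb Eb_l^2=0$, since each section then has one column.

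By induction, the empirical law of $(y,A\tilde x,\mathbf n_1,\mathbf n_2,\dots)$ tends to that of $(Y,V,N_1,N_2,\dots)$, with second moments. By (H0), the objective value of the resulting vector tends to the cost of the plan. The number of products does not depend on $n$. ∎

## Appendix D. Least Squares

### D.1 Proof of Proposition 3

Let $Q$ be the residual before a block $(s,z,b)$, that is, $Y$ minus the current fit. Initially, $\mathbb EQ^2=R_0^2:=\zeta^2+\mathbb E(X-w)^2$.

For $0\le u\le s$, put $R(u)^2=\mathbb E(Q-uzb)^2+uz^2$. Then $R(s)^2$ is the mean square residual after the block. Cauchy–Schwarz gives

$$\frac d{du}\frac{R^2}2\ge\frac{z^2}2-\theta Rz,\qquad\text{hence}\qquad\frac d{du}\Phi(R(u))\ge-g(z).$$

Sum over the blocks and use $\Phi(R)\le R^2/2$. The cost of the plan is then at least $\mathbb Eg(X)+\Phi(R_0)$.

Conversely, the control $b=\theta Q/\sqrt{\mathbb EQ^2}$ decreases $R^2/2$ by $s(\theta Rz-z^2/2)+O(s^2)$. Since $\pi$ is non-increasing, the set $\{r\le R_0:\pi(\theta r)<1\}$ is an interval. Partition it finely.

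Cross each piece with very small blocks, using an amplitude that is nearly optimal for $\pi$ at the lower endpoint of the piece. The total penalty approximates a Riemann sum of $\pi(\theta r)\,r$ over the interval. The final loss supplies the remaining part of $\Phi(R_0)$. ∎

### D.2 Proof of Proposition 5

Here $p_{\rm fo}=\Phi(\zeta)$. By Table 1, $\pi(\theta r)=\nu/r^2$ for $r\le M/\theta$, and $\pi(\theta r)>\nu/r^2$ otherwise. Since $\nu/r^2<1$ near $r=\zeta$, equality holds in (4) at $R=\zeta$ exactly when $M\ge M_1$. It remains to find the limit of $p^\star$.

**Lower bound, for any $h\ge0$.** Since $F(0)=O(1)$, only supports of size $j=sk\le Ck$ matter. For a fixed support, the least squared residual divided by $\|y\|^2$ has law $\mathrm{Beta}((m-j)/2,\,j/2)$. It is at most $r$ with probability at most $r^{m/2}e^{o(m)}$, uniformly for $r$ bounded away from zero.

There are at most $e^{ms/\delta+o(m)}$ supports of size $j$. A union bound gives

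$$p^\star\ge\min_{s\ge0}\Big\{\tfrac12\zeta^2e^{-2s/\delta}+\lambda s\Big\}-o(1)=p_0-o(1).$$

The minimum is attained at $s_0=\frac\delta2\log(\zeta^2/\nu)$.

**Upper bound.** Form $K=\lceil s_0k\rceil$ sections of $T=\lfloor n/K\rfloor$ columns. Let $\mathcal X$ be the set of vectors with one nonzero entry per section, equal to $\sqrt{(\zeta^2-\nu)k/K}\le M_0$.

Let $\mathbb P$ be the law of $(A,y)$. Let $\mathbb Q$ be the law obtained by drawing $x$ uniformly in $\mathcal X$ and setting $y=Ax+\sqrt\nu\,\xi$. Writing $\phi_v$ for the density of $\mathcal N(0,vI_m)$, we have

$$\frac{d\mathbb Q}{d\mathbb P}=\frac1{|\mathcal X|}\sum_{x'\in\mathcal X}\frac{\phi_\nu(y-Ax')}{\phi_{\zeta^2}(y)}.$$

Group the vectors $x'$ by the set $I$ of sections on which they agree with $x$. Jensen's inequality over the columns not used by $x$ gives

$$
\mathrm{KL}(\mathbb Q\|\mathbb P)\le\mathbb E_{\mathbb Q}\log\sum_IT^{-|I|}\,\frac{\phi_{v_I}(y-Ax_I)}{\phi_{\zeta^2}(y)},\qquad v_I=\Big(1-\frac{|I|}K\Big)\zeta^2+\frac{|I|}K\nu .
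$$

By the arithmetic–geometric mean inequality,

$$(\zeta^2/v_I)^{m/2}\le(\zeta^2/\nu)^{m|I|/(2K)}=T^{|I|}e^{o(m)}.$$

Under $\mathbb Q$, each $\|y-Ax_I\|^2/v_I$ is chi-square with $m$ degrees of freedom. Their minimum over the $2^K$ sets $I$ has mean at least $m-O(\sqrt{mK})$. Also, $\mathbb E_{\mathbb Q}\|y\|^2=m\zeta^2$. Hence $\mathrm{KL}(\mathbb Q\|\mathbb P)=o(m)$.

The event $\min_{x\in\mathcal X}\|y-Ax\|\le\sqrt{\nu m}$ has $\mathbb Q$-probability at least $1/2$. By data processing, its $\mathbb P$-probability is at least $e^{-o(m)}$.

We conclude by concentration, as in Frieze [19]. The minimum is $O(1)$-Lipschitz in $(G,y/\zeta)$, which is standard Gaussian under $\mathbb P$. It is therefore at most $\sqrt{\nu m}+o(\sqrt m)$ w.h.p. This gives $p^\star\le\nu/2+\lambda s_0+o(1)=p_0+o(1)$. ∎
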